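\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xe}{{\bf x}^{\mathrm{ESN}}}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\op}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\begin{document}

\title{\bf A short proof of the approximation theorem for infinite-dimensional reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Gonon, Grigoryeva, and Ortega on the approximation of recurrent Barron functionals by linear echo state networks with random neural network readouts. One affine map sends the state of the reservoir close to the state of the target, and the theorem then follows from the mean and variance of an IID average. No normalized realization or truncated system is needed. The theorem is obtained under its original hypotheses and with a smaller explicit constant, including two parameter ranges in which the original argument has gaps. As a complement, a generalization bound is derived from a second moment computation.
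\end{abstract}

\tableofcontents

\section{Introduction}

In {\bfi reservoir computing}, an input/output system is learned by feeding its input to a randomly drawn state-space system, such as an {\bfi echo state network} (ESN) \cite{JH}, and fitting only a readout. Linear reservoirs with nonlinear readouts are already universal \cite{BC,GO}. Rates for smooth targets were found in \cite{GGO-approx} when the readout is an {\bfi extreme learning machine} (ELM) \cite{HZS}, that is, a shallow network with random hidden weights. Gonon, Grigoryeva, and Ortega \cite{GGO} then introduced the {\bfi recurrent Barron functionals}, which are mixtures of neurons evaluated at the state of an infinite-dimensional system. Their main approximation result \cite[Theorem~3.7]{GGO} bounds the error of an ESN-ELM pair of size $N$ by two geometric terms and a Monte Carlo term of order $N^{-1/2}$. Our numbering and comments refer to the arXiv version of April 2023; we have not compared it with the journal text.

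The proof in \cite{GGO}, which is the only one we know of, transforms the target three times before sampling. The target is realized on a weighted shift, the shift is truncated, and the truncated system is transferred to the reservoir \cite[Propositions~3.2, 3.1, and 3.4]{GGO}. Each stage has its own state space and representing measure, whose moments have to be tracked.

In this paper we leave the target unchanged and map the reservoir into its state space. Let $P$ be the linear map that takes the first $N$ columns of the controllability matrix of the reservoir to those of the target. The proof has two steps.
\begin{description}
\item[(a)] Up to a fixed translation, $P$ sends the reservoir state to a point ${\bf y}$ close to the target state ${\bf x}$, because the recent inputs cancel in ${\bf x}-{\bf y}$.
\item[(b)] The ESN-ELM pair is a Monte Carlo estimate of the target's own readout at ${\bf y}$. Its bias is therefore controlled by ${\bf x}-{\bf y}$, and its variance by the moments of the original measure.
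\end{description}
Beyond this, only H\"older's inequality and geometric series are used. A few lines of the proof cover the cases $d\nmid N$ and $p>2$, where the original argument is incomplete (Remarks~\ref{rem:gaps} and \ref{rem:example}).

The ingredients have a history. Sampling from an integral representation is the method of Maurey \cite{Pisier} and Barron \cite{Barron}, and its importance sampling form is used in \cite{RR,GGO-approx}. The reference measure and the importance sampling readout below are those of \cite{GGO}. Matching controllability matrices is a standard device of realization theory \cite{Sontag}, and reading the state of one linear system off another recalls Luenberger's observers \cite{Luenberger}. The encoding of past inputs by a controllability or Vandermonde matrix is studied in \cite{Verzelli,Orvieto}. Our contribution is to observe that the three changes of variables in \cite{GGO} compose to the dual of one map between states, and that this map can be estimated directly.

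Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:approx} contains the whole proof. Section~\ref{sec:learning} is a complement on the learning bound \cite[Theorem~4.2]{GGO}. We show that this bound needs a correction for large readout radii, and prove a corrected version.

\section{Recurrent Barron functionals and their approximants}
\label{sec:setting}

\subsection{Notation}

Fix $d,N\in\N$ and conjugate exponents $p,q\in(1,\infty)$. Finite-dimensional spaces carry the Euclidean norm $\|\cdot\|$, operator norms are written $\op{\cdot}$, and a dot denotes both the Euclidean product and the pairing of $\ell^p$ with $\ell^q$. Inputs ${\bf z}=(\ldots,{\bf z}_{-1},{\bf z}_0)$ belong to a set $\mathcal I_d\subset(D_d)^{\Z_-}$, where $D_d\subset\R^d$ is bounded. The activation function $\sigma\colon\R\to\R$ is $L_\sigma$-Lipschitz. We put
\[
M=\max\Big(1,\sup_{{\bf u}\in D_d}\|{\bf u}\|\Big),\quad L=\max(L_\sigma,|\sigma(0)|),\quad m=\Big\lfloor\frac Nd\Big\rfloor,\quad T=\Big\lceil\frac Nd\Big\rceil,\quad \epsilon=\max\Big(0,\frac12-\frac1p\Big).
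\]
Neuron parameters $(w,{\bf a},{\bf c},b)$ range over $\mathcal X=\R\times\ell^p\times\R^d\times\R$ or $\mathcal X^N=\R\times\R^N\times\R^d\times\R$.

\subsection{Definitions and standing assumptions}
\label{subsec:assumptions}

\noindent{\bf The target.} Let $A\colon\ell^q\to\ell^q$ and $C\colon\R^d\to\ell^q$ be bounded linear maps, let ${\bf B}\in\ell^q$, and assume $\op{A}<\lambda<1$. At time $-1$, the unique bounded solution of ${\bf x}_t=A{\bf x}_{t-1}+C{\bf z}_t+{\bf B}$ equals
\begin{equation}\label{eq:x}
{\bf x}({\bf z})=\sum_{k\ge0}A^k(C{\bf z}_{-1-k}+{\bf B}).
\end{equation}
Let $\mu$ be a Borel probability measure on $\mathcal X$ with
\[
J:=\Big(\int_{\mathcal X}w^2\big(\|{\bf a}\|_p^2+\|{\bf c}\|^2+b^2+1\big)\,d\mu\Big)^{1/2}<\infty .
\]
The {\bfi recurrent Barron functional} to be approximated is
\[
H({\bf z})=\int_{\mathcal X}w\,\sigma({\bf a}\cdot{\bf x}({\bf z})+{\bf c}\cdot{\bf z}_0+b)\,d\mu,\qquad{\bf z}\in\mathcal I_d.
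\]

\noindent{\bf The approximant.} The reservoir is given by $S\in\R^{N\times N}$, $G\in\R^{N\times d}$, and $\bm\zeta\in\R^N$, with $s:=\op{S}<1$. Its state at time $-1$ is
\begin{equation}\label{eq:xe}
\xe({\bf z})=\sum_{k\ge0}S^k(G{\bf z}_{-1-k}+\bm\zeta).
\end{equation}
Let $\omega_i=(w^{(i)},{\bf a}^{(i)},{\bf c}^{(i)},b_i)$, $i=1,\ldots,N$, be IID with law $\nu$ on $\mathcal X^N$. The {\bfi ESN-ELM pair} with readout ${\bf W}\in\R^N$ is
\[
\widehat H_{\bf W}({\bf z})=\sum_{i=1}^NW_i\,\sigma({\bf a}^{(i)}\cdot\xe({\bf z})+{\bf c}^{(i)}\cdot{\bf z}_0+b_i).
\]
As in \cite{GGO}, the reservoir is held fixed once it has been drawn. There, $S,G,\bm\zeta,\sigma,J$ are called $A^{\mathrm{ESN}},C^{\mathrm{ESN}},{\bf B}^{\mathrm{ESN}},\sigma_2,I^{(2)}_{\mu,p}$.

\medskip

\noindent{\bf The reference measure.} Let $K\in\R^{N\times N}$ and $F\colon\R^N\to\ell^q$ consist of the first $N$ columns of
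\[
(G\,|\,SG\,|\,S^2G\,|\cdots)\qquad\text{and}\qquad(C\,|\,AC\,|\,A^2C\,|\cdots),
\]
respectively. Assume that the {\bfi controllability matrix} $K$ is invertible, and define
\begin{equation}\label{eq:psi}
P=FK^{-1},\qquad{\bf v}=\sum_{k\ge0}A^k{\bf B}-P\sum_{k=0}^{T-1}S^k\bm\zeta,\qquad\psi(w,{\bf a},{\bf c},b)=(w,P^*{\bf a},{\bf c},{\bf a}\cdot{\bf v}+b),
\end{equation}
where $P^*\colon\ell^p\to\R^N$ is the adjoint. Set $\mu_{A,B,C}=\mu\circ\psi^{-1}$. Let $\Lambda\in\R^{N\times N}$ be diagonal with entry $\lambda^k$ in position $dk+j$, for $k\ge0$ and $1\le j\le d$.

This is the measure $\mu_{A,B,C}$ of \cite{GGO}. The definition there has $K^{-\top}\Lambda\,{\bf l}({\bf a})$ in place of $P^*{\bf a}$, where ${\bf l}({\bf a})\in\R^N$ has entry $\lambda^{-k}{\bf a}\cdot A^kC{\bf e}_j$ in position $dk+j$. The two agree because $\Lambda\,{\bf l}({\bf a})=F^*{\bf a}$.

\medskip

\noindent{\bf The constants.} The bound involves
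\[
Q=\max\left(\frac{\op{C}}{(1-\op{\lambda^{-1}A}^p)^{1/p}},\frac{\|{\bf B}\|_q}{1-\op{A}},1\right),\qquad\Gamma=\frac{\op{G}+\|\bm\zeta\|}{1-s}\,\op{\Lambda K^{-1}} .
\]
Since $\Lambda K^{-1}G{\bf e}_1={\bf e}_1$, we have
\begin{equation}\label{eq:Gamma}
\Gamma\ge(1-s)^{-1}\ge1 .
\end{equation}

\section{Approximation}
\label{sec:approx}

We first carry out step {\bf (a)}, and then deduce the theorem by step {\bf (b)}.

\subsection{Approximation of the state}

\begin{proposition}\label{prop:state}
For every ${\bf z}\in\mathcal I_d$, the point ${\bf y}({\bf z})=P\xe({\bf z})+{\bf v}$ satisfies
\[
\|{\bf x}({\bf z})-{\bf y}({\bf z})\|_q\le MQ\Big(\frac{\lambda^m}{1-\lambda}+\Gamma\,T^\epsilon s^m\Big).
\]
\end{proposition}

\begin{proof}
The identity $PK=F$ gives $PS^kG=A^kC$ for $k<m$. Hence, by \eqref{eq:x}--\eqref{eq:psi},
\begin{equation}\label{eq:cancel}
{\bf x}({\bf z})-{\bf y}({\bf z})=\sum_{k\ge m}A^kC{\bf z}_{-1-k}-(F\Lambda^{-1})(\Lambda K^{-1})\Big[\sum_{k\ge m}S^kG{\bf z}_{-1-k}+\sum_{k\ge T}S^k\bm\zeta\Big].
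\end{equation}
The first sum has norm at most $MQ\lambda^m/(1-\lambda)$. The matrix $\Lambda K^{-1}$ maps the bracket to a vector ${\bf u}$ with $\|{\bf u}\|\le M\Gamma s^m$. Pad ${\bf u}$ with zeros and cut it into blocks ${\bf u}_0,\ldots,{\bf u}_{T-1}\in\R^d$. With $\theta=\op{A}/\lambda$, the Cauchy--Schwarz inequality and the bound $\|\cdot\|\le T^\epsilon\|\cdot\|_p$ on $\R^T$ give
\[
\|F\Lambda^{-1}{\bf u}\|_q\le\op{C}\sum_{k<T}\theta^k\|{\bf u}_k\|\le\op{C}\,T^\epsilon\Big(\sum_{k<T}\theta^{kp}\Big)^{1/p}\|{\bf u}\|\le QT^\epsilon\|{\bf u}\|.\qedhere
\]
\end{proof}

\subsection{Main approximation result}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that $\mu_{A,B,C}$ has a density $g$ with respect to $\nu$ and that $\kappa:=\|g\|_\infty<\infty$. Then there is a measurable $f\colon(\mathcal X^N)^N\to\R^N$ such that ${\bf W}=f(\omega_1,\ldots,\omega_N)$ satisfies, for all ${\bf z}\in\mathcal I_d$,
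\begin{equation}\label{eq:main}
\E\big[|H({\bf z})-\widehat H_{\bf W}({\bf z})|^2\big]^{1/2}\le c_1\,QJ\,(1+\Gamma)\Big[\lambda^{N/d}+s^T+\sqrt{\kappa/N}\Big],
\end{equation}
where
\[
c_1=\frac{\sqrt8\,LM\Delta}{\lambda(1-\lambda)},\qquad\Delta=d^{\max(1/4,\,2\epsilon)} .
\]
\end{theorem}

\begin{proof}
Put $\alpha=LJMQ/(1-\lambda)$ and $\eta=\sqrt{\kappa/N}$. As $g$ is a probability density, $\eta\ge N^{-1/2}$. Fix ${\bf z}$ and omit it from the notation. For a state ${\bf u}$ in $\ell^q$ or $\R^N$, define on $\mathcal X$ or $\mathcal X^N$ the function
\[
\phi_{\bf u}(w,{\bf a},{\bf c},b)=w\,\sigma({\bf a}\cdot{\bf u}+{\bf c}\cdot{\bf z}_0+b).
\]
Then $H=\int\phi_{\bf x}\,d\mu$, and \eqref{eq:psi} says that
\begin{equation}\label{eq:dual}
\phi_{\xe}\circ\psi=\phi_{\bf y}.
\end{equation}
We have $|\sigma(t)|\le L(1+|t|)$ and $\|{\bf x}\|_q\le2MQ/(1-\lambda)$. H\"older's inequality and Proposition~\ref{prop:state} therefore yield
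\begin{align*}
\|\phi_{\bf x}\|_{L^2(\mu)}&\le LJ\big(\|{\bf x}\|_q^2+M^2+2\big)^{1/2}\le\sqrt7\,\alpha,\\
\delta:=\|\phi_{\bf x}-\phi_{\bf y}\|_{L^2(\mu)}&\le LJ\|{\bf x}-{\bf y}\|_q\le\alpha\,(\lambda^m+\Gamma T^\epsilon s^m).
\end{align*}

If $\Delta\Gamma\eta\ge1$, then $|H|\le\sqrt7\alpha\Delta\Gamma\eta$, so ${\bf W}={\bf0}$ satisfies \eqref{eq:main}. Otherwise take
\begin{equation}\label{eq:W}
W_i=w^{(i)}g(\omega_i)/N .
\end{equation}
This choice does not depend on ${\bf z}$. Now $\widehat H_{\bf W}$ is the average of the IID variables $(g\,\phi_{\xe})(\omega_i)$. By \eqref{eq:dual}, its mean is $\int\phi_{\bf y}\,d\mu$ and its variance is at most $\eta^2\|\phi_{\bf y}\|^2_{L^2(\mu)}$. Since $\eta<1$ by \eqref{eq:Gamma}, we obtain
\begin{equation}\label{eq:bv}
\E\big[|H-\widehat H_{\bf W}|^2\big]^{1/2}\le\big(\delta^2+\eta^2(\delta+\sqrt7\alpha)^2\big)^{1/2}\le\sqrt2\,\delta+\sqrt7\,\alpha\eta .
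\end{equation}

It remains to put this in the form \eqref{eq:main}. We claim that
\begin{equation}\label{eq:absorb}
T^\epsilon s^m\le\Delta\,(s^m+2\eta).
\end{equation}
This is trivial for $p\le2$. In general, $T\le m+1$, \eqref{eq:Gamma}, and $\Delta\Gamma\eta<1$ give
\[
\tfrac12T^2s^m\le\sum_{k=0}^m(k+1)s^k\le(1-s)^{-2}\le\Gamma^2\le N/\sqrt d .
\]
Thus $s^m\sqrt T/d\le2N(dT)^{-3/2}\le2\eta$, and \eqref{eq:absorb} follows from $T^\epsilon=d^{2\epsilon}(\sqrt T/d)^{2\epsilon}\le\Delta(1+\sqrt T/d)$.

With $\rho=\max(\lambda,s)$, the right-hand side of \eqref{eq:bv} is therefore at most $\sqrt8\,\alpha\Delta(1+\Gamma)(\rho^m+\eta)$. Finally, $\lambda\rho^m\le\rho^T\le\lambda^{N/d}+s^T$, which proves \eqref{eq:main}.
\end{proof}

\subsection{Comparison with the original result}

\begin{remark}{\bf The constant.}
The hypotheses of Theorem~\ref{thm:main} are those of \cite[Theorem~3.7]{GGO}. Since $\op{K^{-\top}\Lambda}=\op{\Lambda K^{-1}}$, the conclusion there is \eqref{eq:main} with $J$ replaced by the maximum of $J$ and a first moment of $\mu$, and with $c_1$ replaced by
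\[
\tilde c_1=\frac{\sqrt8\,\max(L,1)\,M^2\,d^{\,2\epsilon+1/(2p)}}{\lambda(1-\lambda)(1-\lambda^q)^{1/q}} .
\]
For every $p$ we have $2\epsilon+1/(2p)\ge\max(1/4,2\epsilon)$, so $c_1<\tilde c_1$. Theorem~\ref{thm:main} thus contains the original statement, explicit constant included.
\end{remark}

\begin{remark}\label{rem:gaps}{\bf The cases $d\nmid N$ and $p>2$.}
The proof of \cite[Proposition~3.4]{GGO} identifies $\sum_{k<T}S^kG{\bf z}_{-1-k}$ with $K$ applied to the first $N$ input coordinates. If $d\nmid N$, this omits $dT-N$ columns. Also, the proof of \cite[Theorem~3.7]{GGO} applies $\|\cdot\|\le d^\epsilon\|\cdot\|_p$ on $\R^N$, where for $p>2$ the correct factor is $N^\epsilon$. The last line of our proof settles the first point, and \eqref{eq:absorb} settles the second.
\end{remark}

\begin{remark}\label{rem:example}{\bf The role of the zero readout.}
For $p>2$, the readout \eqref{eq:W}, which \cite{GGO} uses in all cases, can violate \eqref{eq:main} by an unbounded factor. Take $d=1$, $D_1=[-1,1]$, $\sigma(t)=t$, $\lambda=1/2$, $N\ge2$, and $s=1-1/N$. Let $A=\lambda s\,\mathrm{Id}$, $Cz=z{\bf e}_1$, ${\bf B}={\bf0}$, $\mu=\delta_{(1,{\bf e}_1,0,0)}$, and $\nu=\mu_{A,B,C}$. Then $Q\le N^{1/p}$, so the right-hand side of \eqref{eq:main} is $O(N^{1/p}\Gamma)$.

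Let $\bm\zeta=N^{-1/2}(1,\ldots,1)^\top$ and let $\Pi$ be the orthogonal projection onto $\bm\zeta^\perp$. Let $S\bm\zeta=s\bm\zeta$, let $S$ be $\lambda$ times the cyclic shift on $\bm\zeta^\perp$, and let $G=\Pi{\bf e}_1+\gamma\bm\zeta$ with $0<\gamma\le1$. Then
\[
K\Lambda^{-1}=\Pi+\gamma\,\bm\zeta{\bf h}^\top,\qquad{\bf h}=\big((s/\lambda)^k\big)_{0\le k<N}.
\]
The inverse of this matrix sends $\bm\zeta$ to $\bm\zeta/t$, where $t=\gamma\,{\bf h}\cdot\bm\zeta$, and its restriction to $\bm\zeta^\perp$ does not depend on $\gamma$. For small $\gamma$ we thus have $\op{\Lambda K^{-1}}\le2/t$ and $\Gamma\le6N/t$. At ${\bf z}={\bf0}$ we have $H=0$, whereas \eqref{eq:W} and \eqref{eq:cancel} give
\[
\widehat H_{\bf W}={\bf e}_1\cdot{\bf y}=N^{3/2}s^N(1-s^N)/t\ge\tfrac16\,s^N(1-s^N)\,N^{1/2}\,\Gamma .
\]
Since $s^N\to e^{-1}$, this is not $O(N^{1/p}\Gamma)$.
\end{remark}

\section{Learning from one trajectory}
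\label{sec:learning}

In \cite{GGO}, the approximation theorem is combined with the Rademacher complexity bounds of \cite{GGO-risk} to control the error of a trained readout. Because the loss is quadratic, it is enough to estimate one empirical second moment matrix. We do so by the coupling argument used for covariance operators in \cite[Theorem~3.1]{HK}.

Let ${\bf U}_t=(Y_t,{\bf Z}_t)$, $t\in\Z_-$, be independent of the $\omega_i$, with ${\bf Z}\in\mathcal I_d$, $|Y_t|\le\widetilde M$, and $\E[Y_0|{\bf Z}]=H({\bf Z})$. Assume that ${\bf U}$ is a {\bfi causal Bernoulli shift with geometric decay}. This means that ${\bf U}_t=\Psi(\ldots,\bm\xi_{t-1},\bm\xi_t)$ for a measurable $\Psi$ and IID $\bm\xi_t$, and that
\[
\E\|{\bf U}_0-{\bf U}_0^\tau\|\le C_{\rm dep}\lambda_{\rm dep}^\tau,\qquad\tau\ge1,
\]
for some $\lambda_{\rm dep}\in(0,1)$. The superscript $\tau$ indicates that all $\bm\xi_t$ with $t\le-\tau$ are replaced by independent copies. Let $\widehat{\bf W}$ be a measurable minimizer over $\|{\bf W}\|\le R$, where $R>0$, of
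\[
\mathcal R_n({\bf W})=\frac1n\sum_{i=0}^{n-1}\big|\widehat H_{\bf W}(\ldots,{\bf0},{\bf0},{\bf Z}_{-n+1},\ldots,{\bf Z}_{-i})-Y_{-i}\big|^2 .
\]
Let $\bar{\bf Z}$ be a copy of ${\bf Z}$ independent of everything else.

\begin{theorem}\label{thm:learning}
Assume the hypotheses of Theorem~\ref{thm:main} and denote the right-hand side of \eqref{eq:main} by $\mathcal E_N$. Suppose that $R\ge\kappa\|w^{(1)}\|_\infty/\sqrt N$ and that $J_\nu^2:=\E[1+\|{\bf a}^{(1)}\|^2+\|{\bf c}^{(1)}\|^2+b_1^2]<\infty$. Then, for every $n\ge1$,
\[
\E\big[|H(\bar{\bf Z})-\widehat H_{\widehat{\bf W}}(\bar{\bf Z})|^2\big]^{1/2}\le\mathcal E_N+c_2\,\big(1+J_\nu R\sqrt N\big)\,n^{-1/4},
\]
where $c_2$ depends only on $L$, $M$, $\widetilde M$, $C_{\rm dep}$, $\lambda_{\rm dep}$, $s$, $\op{G}$, and $\|\bm\zeta\|$.
\end{theorem}

\begin{proof}
Write $\E'$ for expectation given the $\omega_i$, and $\lesssim$ for inequality up to a constant with the dependence allowed for $c_2$. The risk $\mathcal R({\bf W})=\E'|\widehat H_{\bf W}({\bf Z})-Y_0|^2$ differs from $\E'|\widehat H_{\bf W}({\bf Z})-H({\bf Z})|^2$ by a constant. Both readouts in the proof of Theorem~\ref{thm:main} have norm at most $R$ almost surely. Comparing $\widehat{\bf W}$ with the one chosen there gives
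\begin{equation}\label{eq:erm}
\E|H(\bar{\bf Z})-\widehat H_{\widehat{\bf W}}(\bar{\bf Z})|^2\le\mathcal E_N^2+2\,\E\sup_{\|{\bf W}\|\le R}|\mathcal R_n({\bf W})-\mathcal R({\bf W})| .
\end{equation}

Write $\widehat H_{\bf W}={\bf W}\cdot\Phi$, and put $r=\max(s,\lambda_{\rm dep})$ and $\beta^2=1+R^2\sum_i(1+\|{\bf a}^{(i)}\|^2+\|{\bf c}^{(i)}\|^2+b_i^2)$. For sequences ${\bf z},{\bf z}'$ bounded by $M$, \eqref{eq:xe} implies
\begin{equation}\label{eq:Phi}
R\|\Phi({\bf z})\|\lesssim\beta,\qquad R\|\Phi({\bf z})-\Phi({\bf z}')\|\lesssim\beta\sum_{k\ge0}r^k\|{\bf z}_{-k}-{\bf z}'_{-k}\| .
\end{equation}
Let ${\bf V}_t=(R\,\Phi(\ldots,{\bf Z}_{t-1},{\bf Z}_t),Y_t)\in\R^{N+1}$ and $\Xi_t={\bf V}_t{\bf V}_t^\top$. In the Frobenius norm, $\|\Xi_t\|_F\lesssim\beta^2$. The loss at time $t$ with the full input history is ${\bf u}^\top\Xi_t{\bf u}$, where ${\bf u}=({\bf W}/R,-1)$ satisfies $\|{\bf u}\|^2\le2$. By \eqref{eq:Phi}, replacing the unobserved inputs by zero changes $\Xi_{-i}$ by $\lesssim\beta^2r^{n-i}$. Hence
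\begin{equation}\label{eq:sup}
\sup_{\|{\bf W}\|\le R}|\mathcal R_n({\bf W})-\mathcal R({\bf W})|\lesssim\Big\|\frac1n\sum_{i=0}^{n-1}(\Xi_{-i}-\E'\Xi_0)\Big\|_F+\frac{\beta^2}n .
\end{equation}

Stationarity and boundedness give $\E\|{\bf U}_{-k}-{\bf U}^\tau_{-k}\|\lesssim r^{\max(\tau-k,0)}$, so $\E'\|\Xi_0-\Xi_0^\tau\|_F\lesssim\beta^2\tau r^\tau$ by \eqref{eq:Phi}. Given the $\omega_i$, the matrix $\Xi_0^\tau$ has the law of $\Xi_0$ and is independent of $\Xi_{-\tau}$. Therefore, for $\tau\ge1$,
\[
\big|\E'\langle\Xi_0-\E'\Xi_0,\Xi_{-\tau}-\E'\Xi_0\rangle_F\big|=\big|\E'\langle\Xi_0-\Xi_0^\tau,\Xi_{-\tau}\rangle_F\big|\lesssim\beta^4\tau r^\tau .
\]
These covariances are summable, so the norm in \eqref{eq:sup} has conditional second moment $\lesssim\beta^4/n$. The last term of \eqref{eq:erm} is thus $\lesssim\E[\beta^2]/\sqrt n=(1+J_\nu^2R^2N)/\sqrt n$. Taking square roots finishes the proof.
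\end{proof}

\begin{remark}{\bf Dependence on the radius.}
The estimation term in \cite[Theorem~4.2]{GGO} has order $(R\sqrt N)^{1/2}(\log(n)/n)^{1/4}$ for $R\le1$. That bound is best at the smallest admissible radius, which has order $N^{-1/2}$. There, Theorem~\ref{thm:learning} gives the same rate without the logarithm, with a different constant. For large $R\sqrt N$ our power of $R\sqrt N$ is higher. This is unavoidable, as the following example shows.

Take $d=1$, $D_1=[0,1]$, $\sigma(t)=t$, $A=0$, $C=0$, ${\bf B}={\bf0}$, $\mu=\delta_{(1,{\bf0},1,0)}$, $\nu=\mu_{A,B,C}$, and $R=1$. Let $S$ be $\lambda$ times the cyclic shift, $G={\bf e}_1$, and $\bm\zeta={\bf0}$, so that $K=\Lambda$. Then $H({\bf z})=z_0$ and $\widehat H_{\bf W}({\bf z})=z_0\sum_iW_i$, with slope ranging over $[-\sqrt N,\sqrt N]$. Let the $Z_t$ be IID uniform on $\{N^{-1/2},1\}$, and let $Y_t=Z_t+\varepsilon_t$ with independent uniform signs $\varepsilon_t$.

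With probability $4^{-n}$, all observations have $Z_t=N^{-1/2}$ and $\varepsilon_t=1$, and then the minimizer has slope $\sqrt N$. The mean squared error is therefore at least $4^{-n}(\sqrt N-1)^2/2$. For fixed $n$, its square root grows like $N^{1/2}$, whereas the bound stated in \cite[Theorem~4.2]{GGO} is $O(N^{1/4})$.
\end{remark}

\section{Conclusions}

The approximation theorem for recurrent Barron functionals rests on two identities. By \eqref{eq:cancel}, an affine image of the reservoir state agrees with the target state up to geometric tails. By \eqref{eq:dual}, the random readout samples the neurons of the target at that image. They give the theorem for all $N$, $d$, and $p\in(1,\infty)$ without any intermediate system. A second variance computation, applied to the data, gives a generalization bound.

\end{document}
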